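# On the two-tailed limit laws of the Robbins–Monro process with monotone regression

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The Robbins–Monro process on the line is studied for a nondecreasing regression function $M$, continuous at its root $\theta$ and of at most linear growth. The errors are additive, independent and identically distributed, with mean zero and a finite moment of some order above one. The steps are $cn^{-\gamma}$, $0<\gamma<1$; when $\gamma>\frac12$ a power lower bound on $|M|$ near $\theta$ is required. No asymptotic form is assumed for $M$ or for the error law.

It is proved that $(x_n-\theta)/B_n$ has, for some constants $B_n$, a limit law with support unbounded on both sides if and only if two separate conditions hold: $M$ varies regularly at $\theta$, its two sides being in a finite nonzero limiting ratio, and the errors are attracted to a stable law. These limit laws are the invariant laws of stable processes with a power restoring force. The limit law determines both the force and the stable process, up to a change of time scale. Necessary and sufficient conditions for asymptotic normality follow.

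**2. Introduction.** Take the root to be $\theta=0$. The process of Robbins and Monro [1] is
$$x_{n+1}=x_n-a_nM(x_n)+a_n\xi_n, \tag{2.1}$$
where $x_1$ is a constant and the $\xi_n$ are independent with a common law $F$ of mean zero. For nondecreasing $M$ this is stochastic gradient descent on a convex function of one variable.

Chung [2] proved asymptotic normality under conditions which include $M'(0)>0$ and finite moments of the errors. In his Section 6 he noticed that for linear $M$, and one special choice of steps, $x_n$ is an average of the errors. The theory of sums [3] then lists the possible limit laws and says exactly when each occurs. We seek such a theory for nonlinear $M$, where no reduction to sums is available.

The later limit theorems known to us give sufficient conditions. Sacks [4] and Fabian [5] extended the normal case. Krasulina [6], and Blanchet, Mijatović and Yang [7], obtained stable limits when $M$ is linear to first order and the errors have regularly varying tails. With finite variance, nonnormal limits at irregular roots were found by Major and Révész [8] and Kersting [9]. For constant steps and flat roots such limits were observed by Chen, Mou and Maguluri [10] and established by Zhang, Mao and Mukherjee [11]. The papers [7] and [11] allow several dimensions and more general noise than we do.

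We need some terms. A *power drift* is a function
$$m(z)=c_+z^p\quad(z>0),\qquad m(z)=-c_-|z|^p\quad(z<0),\qquad p\ge0,\ c_\pm>0.$$
We call $M$ *regular* if there is a power drift $m$ such that $M(xz)/M(x)\to m(z)$ as $x\downarrow0$, for every $z\neq0$. A *stable* law will always be nondegenerate, with mean zero and exponent $1<\alpha\le2$. A law is *two-tailed* if its support is unbounded above and below. Every stable law is two-tailed.

Under Assumptions (I)–(III) of Section 4, which are those of the Summary, our result is as follows (Theorems 2 and 4).

*There are constants $B_n>0$ such that $x_n/B_n$ has a two-tailed limit law if and only if $M$ is regular and $F$ is attracted to a stable law. The limit is then the invariant law of*
$$dZ_t=-m(Z_t)\,dt+dX_t, \tag{2.2}$$
*with $m$ a power drift and $X$ a stable process. It determines $m$ and the generator of $X$ up to a common factor.*

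The main point is the necessity of both conditions when neither is assumed. A stationary equation is one relation between two unknowns, the drift and the noise. Given the noise and a desired law, one can often solve it for the drift (Eliazar and Klafter [12]). One might therefore expect that an irregular $M$ could be tuned, scale by scale, to offset an irregular $F$.

This fails for the following reason. At time $n$ the process sees $M$ at the decreasing scale $B_n$ and $F$ at the increasing scale $B_n/a_n$. The tail of the limit law at distance $R$ sees both at scales $R$ times larger, and so ties the past of $M$ to the future of $F$. The resulting functional equation forces both to be powers.

The principle that such a tail is produced by one large jump is well known; see [13], and [14] for stochastic gradient descent. The invariant laws of (2.2) and their tail exponents have been studied in physics [15], [16].

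Section 3 contains three analytic lemmas. Sufficiency is proved in Section 4, necessity in Sections 5 and 6, and consequences are drawn in Section 7. We do not treat the steps $c/n$, limit laws carried by a half-line, or centerings other than $\theta$. The letter $C$ denotes a positive constant which may change from line to line.

**3. Lemmas.** Let $\mathcal T$ be the class of real $C^\infty$ functions whose derivative has compact support. Fix an odd nondecreasing $\chi\in\mathcal T$ with $\chi(y)=y$ on $[-1,1]$. A *generator* is an operator
$$Lf(z)=gf'(z)+\int_{[-\infty,\infty]}\frac{f(z+y)-f(z)-f'(z)\chi(y)}{1\wedge y^2}\,\Lambda(dy),\qquad f\in\mathcal T.$$
Here $g$ is real, $\Lambda$ is a finite measure, and the integrand is $\frac12f''(z)$ at $y=0$. The Lévy measure $\nu(dy)=\Lambda(dy)/(1\wedge y^2)$, $y\ne0$, may charge $\pm\infty$.

Let $\|L\|$ be $|g|$ plus the mass of $\Lambda$. Convergence of generators means convergence of $g$ and weak convergence of $\Lambda$, so bounded sets are relatively compact. Both $Lf$ and its derivative are bounded by $C_f\|L\|$, and $L_j\to L$ implies $L_jf\to Lf$ locally uniformly.

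The *dilate* $L^R$ is the generator given by $L^Rf(z)=[Lf(\cdot/R)](Rz)$. It is continuous in $(L,R)$. The mass of its measure $\Lambda$ is denoted by $Q_L(R)$, and $Q_L(R)\ge R^{-2}Q_L(1)$ for $R\ge1$. The basic example is
$$A_rf(z)=Ef(z+\xi/r)-f(z),\qquad\text{with mass}\quad Q(r)=E(1\wedge\xi^2/r^2).$$
Its dilate by $R$ is $A_{Rr}$.

A *drift* is a finite nondecreasing function. Drifts which agree almost everywhere are identified, and are called versions of each other. Convergence of drifts is in $L^1_{\rm loc}$, or equivalently at continuity points of the limit. A probability law $\Pi$ *solves* $(m,L,\lambda)$ if, for some version of $m$,
$$\int Lf\,d\Pi=\int(m(z)+\lambda z)f'(z)\,\Pi(dz),\qquad f\in\mathcal T. \tag{3.1}$$

Let $\eta$ be a smooth probability density carried by $[-\epsilon,\epsilon]$, and let $G^\epsilon$ be the convolution of $\eta$ with the distribution function $G$ of $\Pi$. Let $L^*$ be $L$ with $g$ and the jumps reversed in sign. Taking $f(z)=\int_{-\infty}^{x-z}\eta$ in (3.1) gives
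$$L^*G^\epsilon(x)=-\int(m(z)+\lambda z)\,\eta(x-z)\,\Pi(dz). \tag{3.2}$$

If $\nu=0$ and $\Lambda\{0\}=\sigma^2>0$, then (3.1) says that $\frac12\sigma^2\Pi'=(g-m-\lambda z)\Pi$ in the sense of distributions. In that case $\Pi$ has a density proportional to
$$\exp\Big\{\frac2{\sigma^2}\int_0^z(g-m(y)-\lambda y)\,dy\Big\}. \tag{3.3}$$

LEMMA 1. *Let $\Lambda\ne0$. Suppose that $\Pi_1$ solves $(m,L,0)$ and $\Pi_2$ solves $(m,L,\lambda)$.*

(a) *If $\lambda=0$, then $\Pi_1=\Pi_2$.*

(b) *If $\Pi_1$ is two-tailed and $\Pi_2$ is its image under $z\mapsto e^bz$, $b\ne0$, then $\lambda b<0$.*

PROOF. If $\nu=0$, then $\Pi_2$ is proportional to $e^{-\lambda z^2/\sigma^2}\Pi_1$. This factor makes $|z|$ stochastically smaller if $\lambda>0$ and larger if $\lambda<0$, and both assertions follow.

Let $\nu\ne0$, and suppose that $G_1>G_2$ somewhere. For small $\delta>0$ and $\epsilon<\delta/2$ the function
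$$U(x)=G_1^\epsilon(x-\delta)-G_2^\epsilon(x)$$
has a positive maximum and vanishes at $\pm\infty$. Let $x$ be its leftmost maximum point if $\nu$ charges $(0,\infty]$, and its rightmost one otherwise. Then $L^*U(x)<0$.

Since $U'(x)=0$, the measures $\eta(x-\delta-z)\Pi_1(dz)$ and $\eta(x-z)\Pi_2(dz)$ have equal mass. The support of the first lies strictly to the left of that of the second. So (3.2) and the monotonicity of $m$ give, whatever the versions,
$$\lambda\int z\,\eta(x-z)\,\Pi_2(dz)\le L^*U(x)<0. \tag{3.4}$$
This is impossible for $\lambda=0$, and (a) follows by symmetry.

In case (b), $G_1>G_2$ does hold somewhere. From $U(x)>0$ we get $G_1(x-\delta+\epsilon)>G_1(e^{-b}(x-\epsilon))$, whence $(x-\epsilon)(1-e^{-b})>\delta-2\epsilon$. If $\epsilon$ is small enough compared with $\delta$, every $z$ within $\epsilon$ of $x$ therefore has the sign of $b$. Now (3.4) gives $\lambda b<0$.

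LEMMA 2. *Let $\Sigma$ be a connected set of points $(b,\rho)$ which contains the origin and lies in neither of the lines $\rho=0$, $\rho=b$. Let $h$ and $k$ be locally bounded measurable functions, $h$ of at most linear growth. Suppose that for each $(b,\rho)\in\Sigma$*
$$h(v+\rho)-h(v)=k(v+b)-k(v)\qquad\text{for almost all }v.$$
*Then $h$ is almost everywhere equal to an affine function.*

PROOF. If $b=0$ on $\Sigma$, then $h$ has an interval of periods and is constant. Otherwise $b$ takes an interval of values. Write $\Delta_a$ for the difference operator with step $a$. Eliminating $k$ between two points of $\Sigma$ gives
$$(\Delta_{b'}\Delta_\rho-\Delta_b\Delta_{\rho'})h=0.$$

Suppose that some $t\ne0$ lies in the support of the Fourier transform of the tempered distribution $h$. Then
$$(e^{itb'}-1)(e^{it\rho}-1)=(e^{itb}-1)(e^{it\rho'}-1).$$
Fix $(b',\rho')$ with $e^{itb'}\ne1$. We find that $e^{it\rho}=1-\zeta+\zeta e^{itb}$ on $\Sigma$, for a complex constant $\zeta$. The right side has modulus one for an interval of $b$, so $\zeta$ is $0$ or $1$. Thus either $\rho$ or $\rho-b$ takes its values in a discrete set, and vanishes on $\Sigma$ by connectedness. This was excluded.

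Hence the transform is carried by the origin and $h$ is a polynomial. By its growth it is affine.

For a stable process $X$ write $Ee^{itX_1}=e^{\psi(t)}$, so that $\psi(t)=\psi(1)t^\alpha$ for $t>0$. Its generator satisfies $L^R=R^{-\alpha}L$.

LEMMA 3. *Let $\Pi$ solve $(m,L,0)$, with $L$ a stable generator.*

(a) *$\Pi$ has no atoms.*

(b) *If $m$ is a power drift and $\alpha<2$, then $\Pi$ has a finite absolute moment of a given positive order exactly when that order is less than $\tau=p+\alpha-1$.*

(c) *Among pairs consisting of a power drift and a stable generator, $\Pi$ determines $(m,L)$ up to a common positive factor.*

PROOF. (a) Choose $f\in C_c^\infty$ with $Lf(0)\ne0$. Apply (3.1) to $f((z-z_0)/\epsilon)$ and multiply by $\epsilon^\alpha$. As $\epsilon\to0$ the left side tends to $\Pi\{z_0\}Lf(0)$, while the right side is $O(\epsilon^{\alpha-1})$.

(b) Let $0<s<\alpha-1$, and take $f_R'(z)=z(1+z^2)^{(s-1)/2}\chi'(z/R)$ for $R\ge1$. Then
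$$|f_R(z+y)-f_R(z)-yf_R'(z)|\le C(y^2\wedge|y|^{1+s}),$$
so $Lf_R$ is bounded uniformly in $R$. Since $mf_R'\ge0$, Fatou's lemma shows that the moment of order $p+s$ is finite.

We may now apply (3.1) to $e^{itz}\chi'(z/R)$ and let $R\to\infty$. This gives
$$\psi(t)\hat\Pi(t)=it\int e^{itz}m(z)\,\Pi(dz). \tag{3.5}$$
It follows that $\int m\,d\Pi=0$ and that $\hat\Pi(t)=O(t^{1-\alpha})$ at infinity.

Let $\mu_\pm(a)=\int_{\pm z>0}|z|^a\,d\Pi$. For $0<w<\alpha-1$ put $s=\alpha-1-w$. We have
$$\int_0^\infty(e^{itz}-1)t^{-1-s}dt=\Gamma(-s)|z|^se^{\mp i\pi s/2}\qquad(\pm z>0).$$
Hence (3.5) and Fubini's theorem yield
$$\int_0^\infty t^{w-1}\hat\Pi(t)\,dt=J_+\mu_+(\tau-w)-J_-\mu_-(\tau-w),\qquad J_\pm=\frac{ic_\pm}{\psi(1)}\Gamma(-s)e^{\mp i\pi s/2}. \tag{3.6}$$
As $w\downarrow0$ the left side is unbounded and the $J_\pm$ stay bounded. So the moment of order $\tau$ is infinite.

(c) Let primes refer to a second pair. If $\alpha=2$, all moments are finite by (3.3). Then $\alpha'=2$ by (b), and (3.3) determines $m/\sigma^2$. We may thus assume that $\alpha,\alpha'<2$, in which case $\tau=\tau'$ by (b).

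Suppose that $\alpha<\alpha'$. By (3.6), $(J_+-J_+')\mu_+=(J_--J_-')\mu_-$ with $\mu_\pm$ real and not both zero. Hence
$$\operatorname{Im}\big[\overline{(J_+-J_+')}\,(J_--J_-')\big]=0,\qquad 0<w<\alpha-1.$$
After division by $\Gamma(-s)^2$ this takes the form
$$\sin\pi(\alpha-1-w)=T_1(w)Y(w)+T_2(w)Y(w)^2,\qquad Y(w)=\frac{\Gamma(w+1-\alpha')}{\Gamma(w+1-\alpha)},$$
where $T_1,T_2$ are trigonometric polynomials. By analytic continuation the identity holds for all large real $w$. This is impossible, since $Y(w)\to0$.

So $\alpha=\alpha'$ and $p=p'$. The equation $\int m\,d\Pi=0$ then determines $c_-/c_+$, and (3.5) determines $\psi/c_+$.

**4. Direct theorem.** The following assumptions are in force from now on.

ASSUMPTION (I). $M$ is nondecreasing and continuous at $0$; $xM(x)>0$ for $x\ne0$; and $|M(x)|\le K(1+|x|)$.

ASSUMPTION (II). $F$ is nondegenerate, has mean zero, and has a finite absolute moment of some order greater than one.

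ASSUMPTION (III). $a_n=cn^{-\gamma}$ with $c>0$ and $0<\gamma<1$. If $\gamma>\frac12$, then $|M(x)|\ge|x|^{p_0}$ near $0$ for some $p_0\ge1$ with $p_0(2\gamma-1)<1$.

Thus (III) places no restriction on $M$ when $\gamma\le\frac12$. It allows every $\gamma<1$ when $M(x)/x$ is bounded away from zero near the root. It will be used through the inequality
$$n\max(a_n^2v^{-2},\,a_nv^{p_0-1})\ge na_n^{2p_0/(p_0+1)}=Cn^{\delta_0},\qquad v>0, \tag{4.1}$$
in which $\delta_0>0$ whenever $p_0\ge1$ and $p_0(2\gamma-1)<1$.

We first bound $x_n$ by looking backward, as is customary for queues. Let $n$ be large and $k=\lceil n/2\rceil$, and put
$$S_l^*=\max_{j\le l}|\xi_{n-1}+\dots+\xi_{n-j}|,\qquad W_n(u)=\max_{0\le l\le n-k}(4S_l^*-\tfrac12lu).$$
By partial summation, $|\sum_{j=n-l}^{n-1}a_j\xi_j|\le4a_nS_l^*$ for $l\le n-k$.

Let $0<v\le1$. If $x_i\le v$ and $Ka_i\le1$, then $x_i-a_iM(x_i)\le v+Ka_i$. If $x_i>v$, then $M(x_i)\ge M(v)$. Sum (2.1) from the last $i\in[k,n)$ with $x_i\le v$, or from $k$ if there is none. The result is
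$$x_n\le\max\{x_k-\tfrac15na_nM(v),\ v+Ca_n\}+a_nW_n(M(v)). \tag{4.2}$$
The same bound holds for the process $-x_n$, with $|M(-v)|$ in place of $M(v)$.

THEOREM 1. *Under* (I)–(III), *$x_n\to0$ in probability.*

PROOF. Fix $n_0$ with $Ka_{n_0}\le1$. Summing (2.1) from the last change of sign gives
$$|x_n|\le|x_{n_0}|+Ka_{n_0}+2\max_{i<n}\Big|\sum_{j=n_0}^ia_j\xi_j\Big|. \tag{4.3}$$
By the strong law of large numbers and partial summation, this is $o(na_n)$ almost surely. For fixed $v$ the first term of the maximum in (4.2) therefore tends to $-\infty$. Also $W_n(M(v))$ is bounded in probability, again by the strong law. Since $v$ is arbitrary, the theorem follows.

We recall some classical facts ([3]; [17], XVII.5; [18]). Suppose that $F$ is attracted to the stable law of $X_1$. Then there is a function $N(r)$, regularly varying with index $\alpha$, such that $r^{-1}(\xi_1+\dots+\xi_{[tN(r)]})$ converges in law to $X_t$ in the Skorokhod topology as $r\to\infty$. Moreover $N(r)Q(r)$ has a finite positive limit, and $E[|\xi|;|\xi|>r]\le CrQ(r)$ for large $r$.

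THEOREM 2. *Assume* (I)–(III). *Let $M$ be regular with limit $m$, and let $F$ be attracted to the stable law of $X_1$. Then there are constants $B_n\downarrow0$ with $r_n=B_n/a_n\uparrow\infty$ and*
$$M(B_n)\sim r_n/N(r_n). \tag{4.4}$$
*For any such constants, $x_n/B_n$ converges in law to the unique invariant law $\Pi$ of* (2.2). *This law is two-tailed and solves $(m,L,0)$, where $L$ is the generator of $X$.*

When $p=0$, the value $m(0)$ in (2.2) is allowed to range over $[-c_-,c_+]$.

PROOF. Replace $M(x)$, $x\downarrow0$, by a continuous strictly increasing equivalent, and $r/N(r)$ by a continuous strictly decreasing one. Solving (4.4) with equality then gives suitable $B_n$ for large $n$.

(i) *Tightness.* Truncation at $u$ and Doob's inequality give
$$ES_l^*\le Cu\{(l/N(u))^{1/2}+l/N(u)\}.$$
Fix $1<\alpha_1<\alpha$ and take $u=2^{i/\alpha_1}r_n$. Potter's bounds [19] show that $ES_l^*\le C2^{i/\alpha_1}r_n$ for $l\le2^iN(r_n)$. Dividing the range of $l$ into dyadic blocks and using (4.4), we get for $R\ge1$
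$$\Pr\{W_n(M(B_n))>Rr_n\}\le C\sum_{i\ge0}\frac{2^{i/\alpha_1}}{R+2^i}.$$
The right side tends to $0$ as $R\to\infty$. So the last term of (4.2) is $O_P(B_n)$ whenever $v\ge B_n$.

If $\gamma\le\frac12$, choose any $p_0>\max(p,1)$. In all cases $M(v)\ge v^{p_0}/C$ on $(0,1]$. Since $N(r)\le Cr^2$, we also have $M(v)\ge a_n/(Cv)$ for $v\ge B_n$. By (4.1),
$$na_nM(v)\ge n^{\delta_0}v/C,\qquad B_n\le v\le1. \tag{4.5}$$

Put $v_{n,i}=\max(B_n,n^{-i\delta_0/2})$. By Theorem 1, $x_n=O_P(v_{n,0})$. If $x_n=O_P(v_{n,i-1})$, then $x_k=O_P(n^{\delta_0/2}v_{n,i})$, because $B_k\le2B_n$. Now (4.2) and (4.5), with their counterparts for $-x_n$, give $x_n=O_P(v_{n,i})$. After finitely many steps we reach $x_n=O_P(B_n)$.

(ii) *The limiting process.* Put $N_n=N(r_n)$. By (4.4) and (4.5), $N_n=o(n)$. So over $O(N_n)$ steps the ratios $a_j/a_n$ tend to $1$. By the monotonicity of $B_n$ and $r_n$, so do $B_j/B_n$ and $N_j/N_n$.

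The process $Z_t^n=x_{n+[tN_n]}/B_n$ satisfies
$$Z^n_t=Z^n_0-\int_0^{[tN_n]/N_n}(1+o(1))\,m_n(Z_s^n)\,ds+X_t^n.$$
Here $m_n(z)=N_nM(B_nz)/r_n\to m(z)$ for $z\neq0$. The process $X^n$ is independent of $Z_0^n$ and converges in law to $X$.

Along a subsequence, realize the convergence of $(Z_0^n,X^n)$ almost surely. By (4.3) the paths $Z^n$ are locally bounded, so the integrands are too. Every limit therefore satisfies
$$Z_t=Z_0-\int_0^tu_s\,ds+X_t,\qquad m(Z_s-0)\le u_s\le m(Z_s+0).$$
The same construction gives a solution from any starting point.

Because $m$ is monotone, the difference of two solutions driven by the same $X$ does not change sign and does not increase in absolute value. Thus solutions are unique, and they define an order-preserving Feller semigroup $P_t$.

Let $\mathcal K$ be the set of limit points of the laws of $x_n/B_n$. It is nonempty and compact, and the convergence just proved gives $\mathcal KP_t=\mathcal K$ for every $t$. Averaging over $t$ produces an invariant law $\Pi$. By Itô's formula, any invariant law solves $(m,L,0)$. So $\Pi$ is unique by Lemma 1(a), hence ergodic, and it has no atoms by Lemma 3(a).

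(iii) *Convergence.* Let $Z^*$ be the stationary solution and $Z$ the solution from a given point, with the same $X$. Then $\int_0^\infty|u_s-u_s^*|\,ds\le|Z_0-Z_0^*|$.

Suppose that $Z_t-Z_t^*$ has a nonzero limit with positive probability. By the ergodic theorem there is then a $\delta\ne0$ such that $m(z+\delta)=m(z)$ for $\Pi$-almost all $z$. The translate of $\Pi$ by $\delta$ would also solve $(m,L,0)$, contrary to Lemma 1(a).

Hence the law of $Z_t$ tends to $\Pi$. By order preservation this holds uniformly over bounded sets of starting points, and so $\mathcal K=\{\Pi\}$.

Finally, if $\Pi$ were carried by $(-\infty,z_0]$, we would have $z_0\ge Z_0^*-m(z_0+0)+X_1$ almost surely. This is impossible, since $X_1$ is independent of $Z_0^*$ and unbounded above. The other side is treated in the same way.

REMARK. Up to scale, the invariant law of every equation (2.2) occurs. Take $\gamma\le\frac12$ and $F$ stable. Near $0$, take $M=m$ if $p>0$ and $M(x)=m(x)/\log(1/|x|)$ if $p=0$.

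**5. The limit equation.** In this section and the next we suppose that $x_n/B_n$ converges in law to a two-tailed $\Pi$. Nothing is assumed about the constants $B_n>0$. Put $r_n=B_n/a_n$.

THEOREM 3. *Under these hypotheses and* (I)–(III), *we have $B_n\to0$, $r_n\to\infty$ and $B_{n+1}/B_n\to1$. The sequence of pairs*
$$\Big(\frac{M(B_n\,\cdot)}{r_nQ(r_n)},\ \frac{A_{r_n}}{Q(r_n)}\Big) \tag{5.1}$$
*is relatively compact, and $\Pi$ solves $(m,L,0)$ for each of its limit points $(m,L)$.*

PROOF. (i) *A provisional normalization.* Theorem 1 gives $B_n\to0$. It also gives $M(x_n)\to0$ in probability, so that for fixed $l$
$$x_n/a_n=x_{n-l}/a_n+\xi_{n-l}+\dots+\xi_{n-1}+o_P(1).$$
The sum is independent of $x_{n-l}$, and its concentration function tends to $0$ as $l\to\infty$. Hence $|x_n|/a_n\to\infty$ in probability, and $r_n\to\infty$.

Define
$$w_n=\|A_{r_n}\|+\frac1{r_n}\int_{-3}^3|M(B_nz)|\,dz,\qquad m_n=\frac{M(B_n\,\cdot)}{r_nw_n},\qquad L_n=\frac{A_{r_n}}{w_n}.$$
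Then
$$\|L_n\|+\int_{-3}^3|m_n|=1, \tag{5.2}$$
and in particular $|m_n|\le1$ on $[-2,2]$.

Clearly $w_n\to0$. Also $Cw_n\ge a_n^2B_n^{-2}+a_nM(B_n)/B_n$, and so $nw_n\to\infty$. For $\gamma\le\frac12$ this follows from $B_n\to0$, and otherwise from (4.1).

(ii) *Short windows.* Let $\delta_n$ be the supremum, over $k\ge n$, of the bounded Lipschitz distance from the law of $x_k/B_k$ to $\Pi$. Put $N_n=1+[\delta_n^{1/2}/w_n]$ and $t_n=N_nw_n$. Then $t_n\to0$, $\delta_n=o(t_n)$ and $N_n/n=o(t_n)$.

For $n\le k\le n+N_n$, let $\mu_k$ be the law of $x_k/B_n$ and let $u_k=\log(B_k/B_n)$. For $f\in\mathcal T$, (2.1) gives
$$\mu_{k+1}f-\mu_kf=w_n\int\Big[L_n^{a_n/a_k}f(z')-\frac{a_k}{a_n}m_n(z)f'(z'')\Big]\mu_k(dz). \tag{5.3}$$
Here $z'=z-a_kM(B_nz)/B_n$, the point $z''$ lies between $z$ and $z'$, and $|z'-z|\le K(r_n^{-1}+a_n|z|)$.

Multiplying $B_n$ by a constant at the outset, we may suppose that $\Pi$ charges $\{0<|z|<1\}$. Choose an even $\phi\in C_c^\infty(-1,1)$, nonincreasing in $|z|$, with $\int z\phi'\,d\Pi<0$. The function $\Phi(u)=\int\phi(e^uz)\,d\Pi$ is nonincreasing, and $\Phi'(0)<0$.

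For $f=\phi$ the integrand in (5.3) is bounded, so
$$E\phi(e^{u_k}x_k/B_k)=\mu_k\phi=\Phi(0)+O(t_n).$$
But $E\phi(e^ux_k/B_k)$ is monotone in $u$, and equals $\Phi(u)+O(\delta_n)$ for $|u|\le1$. Therefore $u_k=O(t_n)$ uniformly in the window. In particular $B_{n+1}/B_n\to1$, the $\mu_k$ tend to $\Pi$, and
$$\lambda_n=u_{n+N_n}/t_n$$
is bounded. For every $f\in\mathcal T$,
$$(\mu_{n+N_n}f-\mu_nf)/t_n=\lambda_n\int zf'\,d\Pi+o(1). \tag{5.4}$$

Given $R>0$, choose $f$ with $f'\ge0$ supported in $(R+1,\infty)$ and $\int f'\,d\Pi>0$. This is possible because $\Pi$ is two-tailed. Summing (5.3) and comparing with (5.4), we see that $m_n(R)$ is bounded. So, likewise, is $m_n(-R)$.

Thus every sequence of indices has a subsequence along which $(m_n,L_n,\lambda_n)$ tends to a limit $(m,L,\lambda)$. Let $\bar\mu_n$ be the average of the $\mu_k$ over the window. Any vague limit of $m_n\bar\mu_n$ has a density with respect to $\Pi$ lying between $m(z-0)$ and $m(z+0)$. This density is a version of $m$. So (5.3) and (5.4) show that $\Pi$ solves $(m,L,\lambda)$.

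(iii) *Two observations.* First, if $\Pi$ solves $(m,L,0)$ for a limit pair $(m,L)$, then $\Lambda\ne0$. For otherwise $m=g$ $\Pi$-almost everywhere. Since $zm(z)\ge0$ and $\Pi$ is two-tailed, this forces $g=0$ and $m\equiv0$, contrary to (5.2).

Second, suppose that along two sequences of indices $n,k\to\infty$ we have $(m_n,L_n)\to(m,L)$, $B_k/B_n\to e^b$ and $r_k/r_n\to e^\rho$. Then
$$(w_k/w_n)(m_k,L_k)\to(e^{-\rho}m(e^b\,\cdot),\ L^{e^\rho}). \tag{5.5}$$
By (5.2) the factor $w_k/w_n$ converges. Its limit is positive if $L\ne0$, and is $1$ if $b=\rho=0$. When $b=\rho$, a change of variable shows that $\Pi$ solves $(e^{-b}m(e^b\cdot),L^{e^b},\lambda)$ exactly when its image under $z\mapsto e^bz$ solves $(m,L,\lambda)$.

(iv) *Removal of $\lambda$.* Starting from a large $n_1$, let $n_{i+1}=n_i+N_{n_i}$. Write $b_i,s_i,\lambda_i,t_i,\epsilon_i$ for the values at $n=n_i$ of $\log B_n$, $\log(1/a_n)$, $\lambda_n$, $t_n$, $(nw_n)^{-1/2}$. Then
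$$b_{i+1}-b_i=\lambda_it_i,\qquad 0\le s_{i+1}-s_i\le\epsilon_i^2t_i,\qquad\epsilon_i\to0.$$

Call $i$ *good* if $|\lambda_i|\le\epsilon_i$ or $\lambda_i\lambda_{i+1}\le0$. For any limit pair along good indices, $\Pi$ solves $(m,L,0)$. In the first case this is immediate. In the second, $i$ and $i+1$ give the same limit pair by (5.5), and we take a convex combination of the two equations.

Over a run of indices which are not good, $b_i$ is monotone and $s_{i+1}-s_i\le\epsilon_i|b_{i+1}-b_i|$. No such run is infinite, because $b_i\to-\infty$ while $b_i+s_i=\log r_{n_i}\to+\infty$.

Let $j=j(i)$ be the last good index not exceeding $i$. We claim that $b_i-b_j\to0$. If not, then since the steps tend to zero we can choose, along a subsequence, $l\in(j,i]$ with $b_l-b_j\to b$, finite and nonzero. Then $s_l-s_j\to0$, and $\lambda_l$ has the sign of $b$.

Let $(m,L)$ be a limit pair along these $j$. By (iii), $\Lambda\ne0$, and the image of $\Pi$ under $z\mapsto e^bz$ solves $(m,L,\lambda)$ for some $\lambda$ with $\lambda b\ge0$. This contradicts Lemma 1(b).

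The claim is proved, and it gives $s_i-s_j\to0$ as well. By (5.5), every limit pair of $(m_n,L_n)$ is thus a limit along good indices. For each of them $\Pi$ solves $(m,L,0)$ and $\Lambda\ne0$. Hence $w_n\le CQ(r_n)$, and we may replace $w_n$ by $Q(r_n)$. This proves the theorem.

Let $\Omega$ be the compact set of limit points of (5.1), and let $\Psi$ be the set of their generators. Since $r_{n+1}/r_n\to1$, $\Psi$ is the limit set of the continuous curve $A_r/Q(r)$ as $r\to\infty$. It is therefore compact, connected, and invariant under $L\mapsto L^R/Q_L(R)$.

Write $\tilde m(z)=m(z)-m(-z)$ for $z>0$, and similarly $\tilde M$. For $\omega=(m,L)\in\Omega$ put
$$\omega^{b,\rho}=\big(e^{-\rho}m(e^b\,\cdot),\ L^{e^\rho}\big)\big/Q_L(e^\rho).$$

COROLLARY. *The following hold for every $\omega=(m,L)\in\Omega$, with $C$ independent of $\omega$.*

(a) *$C^{-1}\le\tilde m(1)\le C$, and $\tilde m(2z)\le C\tilde m(z)$ for all $z>0$. The latter inequality also holds for $\tilde M$ near $0$.*

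(b) *For every $T>0$, each of the half-planes $\rho\ge b$ and $\rho\le b$ contains a compact connected set on which $\omega^{b,\rho}\in\Omega$, which lies in the closed disc of radius $T$ about the origin, and which joins the origin to the boundary of that disc.*

(c) *If $b\ne0$, then $\omega^{b,b}\notin\Omega$.*

PROOF. (a) No drift in $\Omega$ vanishes identically. Otherwise the translates of $\Pi$ would solve the same equation, contrary to Lemma 1(a). By compactness there is therefore an $R$ such that, for large $n$,
$$C^{-1}r_nQ(r_n)\le\tilde M(RB_n)\le\tilde M(4RB_n)\le Cr_nQ(r_n).$$
Every small $x>0$ lies in some interval $[RB_n,2RB_n]$. Hence $\tilde M(2x)\le C\tilde M(x)$, and the rest follows.

(b) Let $n$ run through a sequence giving $\omega$. Follow the points $(\log(B_k/B_n),\log(r_k/r_n))$ as $k$ increases from $n$, or as it decreases, until they leave the disc. They do leave it, with $k/n$ bounded above and below, since $\rho-b=\gamma\log(k/n)$. The steps tend to zero, so any Hausdorff limit of these chains is connected. Now apply (5.5).

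(c) Use the change of variable following (5.5), and Lemma 1(b) with $\lambda=0$.

**6. Converse theorem.** It remains to show that $\Omega$ is a single point.

THEOREM 4. *Assume* (I)–(III). *If $x_n/B_n$ has a two-tailed limit law $\Pi$ for some constants $B_n>0$, then $M$ is regular and $F$ is attracted to a stable law. More precisely,* (5.1) *converges to a pair $(m,L)$ consisting of a power drift and a stable generator, and $\Pi$ is the invariant law of the corresponding equation* (2.2).

PROOF. (i) *The tail relation.* Let $L\in\Psi$ have Lévy measure $\nu$, and put
$$H(z)=|z|\,\nu\{y:y/z>1\},\qquad z\ne0.$$
Let $R_j\to\infty$, and let $\Pi_j$ be the image of $\Pi$ under $z\mapsto z/R_j$. By the invariance of $\Psi$ there are $\omega_j=(m_j,L_j)\in\Omega$ with
$$L_j^{R_j}=\kappa_jL,\qquad\kappa_j=Q_{L_j}(R_j)\ge R_j^{-2}.$$

Suppose that $\omega_j^{b_j,\rho_j}\in\Omega$ and $(b_j,\rho_j)\to(b,\rho)$. Equation (3.1) for this pair, applied to $f(\cdot/R_j)$, reads
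$$\frac1{R_j\kappa_j}\int m_j(e^{b_j}R_jz)f'(z)\,\Pi_j(dz)=e^{\rho_j}\int L^{e^{\rho_j}}f\,d\Pi_j.$$
Since $\Pi_j$ tends to the unit mass at $0$, the right side tends to $e^\rho L^{e^\rho}f(0)$. Taking $f$ to vanish near $0$, we obtain
$$\frac{|m_j(e^{b_j}R_jz)|}{R_j\kappa_j}\,\Pi_j(dz)\to H(e^\rho z)\frac{dz}{|z|}\qquad\text{vaguely on }z\ne0. \tag{6.1}$$
We may always take $b_j=\rho_j=0$.

(ii) *The two sides of $M$ are comparable.* Suppose that $\liminf_{x\downarrow0}M(x)/\tilde M(x)=0$. Take $x$ along a sequence on which the ratio tends to zero, and choose $n$ so that $x/B_n\to\infty$ sufficiently slowly. By Corollary (a), the limiting drift vanishes on $(0,\infty)$.

Let $\Omega_0$ be the closed set of pairs in $\Omega$ with this property, and take $\omega\in\Omega_0$. By Corollary (b) there is an unbounded connected set on which $\omega^{b,\rho}\in\Omega_0$. There are two cases.

Suppose first that $\rho$ is bounded on this set. Let $b$ tend to $+\infty$ or $-\infty$ within it. By monotonicity and Corollary (a) we obtain a limit $(m,L)\in\Omega_0$ with $m$ equal to a negative constant on $(-\infty,0)$. For this pair,
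$$\int m(z)f'(z/R)\,\Pi(dz)=R\int L^Rf(z/R)\,\Pi(dz).$$
Let $R\to\infty$ in such a way that $L^R/Q_L(R)\to L'\in\Psi$. The left side tends to $f'(0)\int m\,d\Pi$, and $\int m\,d\Pi<0$. The choice $f=\chi$ shows that $RQ_L(R)$ stays away from $0$. Hence $L'f(0)=0$ whenever $f'(0)=0$. This contradicts $Q_{L'}(1)=1$.

Suppose next that $\rho$ is unbounded, so that its values cover a half-line. Let $(m,L)$ be a limit of $\omega^{b,\rho}$ as $\rho$ goes to infinity in that half-line. Shifting $\rho$ by $\log u$, we see that every normalized dilate $L^u/Q_L(u)$ is the generator of a pair in $\Omega_0$. We may thus take $\omega_j\in\Omega_0$ in (6.1), and so $L$ has no positive jumps.

Let $G$ be the distribution function of $\Pi$, and put $\bar G=1-G^\epsilon$ with $\epsilon<1$. By (3.2), $(L^u)^*\bar G=0$ on $(\epsilon,\infty)$ for every $u>0$.

Let $Y$ be the Lévy process with generator $L^*$, started at $0$ and possibly sent to $+\infty$ at an exponential time. It has no negative jumps and is not identically zero. On the event that it is bounded below it tends to $+\infty$, by the usual trichotomy for Lévy processes. For $x>1$, stop the bounded martingale $\bar G(x+Y_t/u)$ when its argument reaches $1$. We get
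$$\bar G(x)=\bar G(1)\Pr\{Y\text{ reaches }-u(x-1)\}.$$
As $u$ is arbitrary, $\bar G$ is constant on $(1,\infty)$. But $\bar G$ is positive and tends to $0$, a contradiction.

The negative side is symmetric. Therefore, uniformly on $\Omega$,
$$\tilde m(z)\le C|m(\pm z)|,\qquad z>0. \tag{6.2}$$

(iii) *Every limiting Lévy measure has power tails.* Return to the setting of (i), with $H\not\equiv0$. Pass to a subsequence along which $\omega_j$ converges, $m_j(R_j\cdot)/\tilde m_j(R_j)$ tends to a drift $\hat m$, and sets given by Corollary (b) for $\omega_j$, with $T=1$, tend to a set $\Sigma$ in the Hausdorff metric.

The set $\Sigma$ is connected and joins the origin to the unit circle. By Corollary (c), applied to $\lim\omega_j$, it does not lie in the line $\rho=b$. By Corollary (a) and (6.2), $|\hat m|$ is locally bounded above and below on $z\ne0$.

By (6.1), the measures $\tilde m_j(R_j)(R_j\kappa_j)^{-1}\Pi_j$ have, along a further subsequence, a nonzero absolutely continuous vague limit $q(z)\,dz/|z|$ on $z\ne0$. Moreover $|\hat m(e^bz)|q(z)=H(e^\rho z)$ almost everywhere, for each $(b,\rho)\in\Sigma$.

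Repeat this construction for $L^u/Q_L(u)$, starting from the subsequence of $R_j$ just obtained. Two nonzero vague limits of multiples of the same measures $\Pi_j$ are proportional. So for every $u>0$ we obtain $\hat m_u$, $\Sigma_u$ and $C_u>0$ such that, with the same $q$,
$$C_u|\hat m_u(e^bz)|\,q(z)=H(ue^\rho z)\quad\text{a.e.},\qquad(b,\rho)\in\Sigma_u. \tag{6.3}$$

Consider a half-line, say $(0,\infty)$, on which $H\not\equiv0$. By (6.3) the set where $H(u\,\cdot)>0$ does not depend on $u$, up to null sets. Since $H(z)/z$ is monotone, $H$ is positive on the whole half-line.

Suppose that some $\Sigma_u$ contains a point with $\rho\ne0$. The functions $h(v)=\log H(ue^v)$ and $k(v)=\log\hat m_u(e^v)$ satisfy the equation of Lemma 2. The increments $\Delta_bk$ are bounded by Corollary (a) and (6.2), so $h$ grows at most linearly. By the lemma, $H$ is a multiple of a power of $z$.

If instead $\rho=0$ on every $\Sigma_u$, then (6.3) makes every $\hat m_u$ constant on $(0,\infty)$. All the functions $H(u\,\cdot)$ are then proportional to $q$ there, and again $H$ is a multiple of a power.

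If $H$ is nonzero on both half-lines, (6.2) and (6.3) show that $H(uz)/H(-uz)$ lies within a fixed factor of $q(z)/q(-z)$, for all $u$. The two powers must then agree. Thus in every case
$$\nu(z,\infty]=d_+z^{-\alpha},\qquad\nu[-\infty,-z)=d_-z^{-\alpha}\qquad(z>0),$$
where $d_\pm\ge0$ and $0\le\alpha<2$ may depend on $L$.

(iv) *Every limiting generator is homogeneous.* Write $D=d/dz$. Suppose that some $L\in\Psi$ has $\Lambda\{0\}>0$. By dominated convergence, $L^R/Q_L(R)\to\frac12D^2$ as $R\to0$, so $\frac12D^2\in\Psi$. By (3.3), $\Pi$ has exponentially small tails. The factor multiplying $\Pi_j$ in (6.1) grows at most polynomially in $R_j$. Hence $\nu=0$ for every member of $\Psi$.

So no member of $\Psi$ has both a Gaussian part and jumps. By (iii), each $L\in\Psi$ has an index $\alpha\in[0,2]$ such that $Q_L(R)=R^{-\alpha}$ and $R^\alpha L^R=L+g_RD$ for some real $g_R$. Iteration gives
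$$R^{l\alpha}L^{R^l}=L+g_R\big(1+R^{\alpha-1}+\dots+R^{(l-1)(\alpha-1)}\big)D.$$
The left side stays in the compact set $\Psi$, so $g_R=0$ if $R^{\alpha-1}\ge1$. The remaining $R$ are covered by taking inverses. Thus $L^R=R^{-\alpha}L$ for all $R$. If $\alpha>1$, this means that $L$ is a stable generator.

(v) *Identification of the drift.* Some $L\in\Psi$ has $\alpha>1$. Otherwise $\liminf Q(2r)/Q(r)\ge\frac12$, whereas (II) gives $Q(r)=O(r^{-1-\epsilon})$ for some $\epsilon>0$.

Let $\omega=(m,L)\in\Omega$ be any pair with $\alpha>1$. By Lemma 3(a), $\Pi$ has no atoms. We have $\omega^{b,\rho}=(e^{(\alpha-1)\rho}m(e^b\cdot),L)$. If this pair lies in $\Omega$, comparison of the two equations (3.1) gives
$$m(e^bz)=e^{-(\alpha-1)\rho}m(z)\qquad\text{for }\Pi\text{-almost all }z. \tag{6.4}$$

By monotonicity, (6.4) determines $\rho$ as a nonincreasing function of $b$, vanishing at $0$. By Corollary (a) and (6.2), $|\rho|\le C(1+|b|)$. The sets of Corollary (b) in the half-plane $\rho\le b$ therefore reach every $b>0$, and those in the other half-plane reach every $b<0$. So (6.4) holds for every real $b$, with $\rho=\rho(b)$.

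By Fubini's theorem, for $\Pi$-almost every $z$ it holds for almost every $b$. There are uncountably many such $z>0$. For any two of them, $\log(z'/z)$ is a period of the measure $d\log m(e^v)$. The periods form a closed group, which must then be the whole line. So the measure is a multiple $p\ge0$ of Lebesgue measure.

Thus $m(z)=c_+z^p$ for $z>0$, and the factor in (6.4) is $e^{pb}$. Using one such point $z<0$, we obtain $m(z)=-c_-|z|^p$ for $z<0$. Both constants are positive by (6.2).

(vi) *Conclusion.* By Lemma 3(c) and the normalization $Q_L(1)=1$, exactly one pair in $\Omega$ has $\alpha>1$. The index $\alpha=-\log_2Q_L(2)$ is continuous on $\Psi$. So $\{\alpha>1\}$ is an open subset of the connected set $\Psi$ which consists of one point. It must be all of $\Psi$, and hence $\Omega$ is a single pair $(m,L)$.

The sequence (5.1) therefore converges. Since $B_n\to0$ and $B_{n+1}/B_n\to1$, its first component gives $M(xz)/M(x)\to m(z)/m(1)$. So $M$ is regular.

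The second component gives $A_r/Q(r)\to L$. As $L$ has no mass at infinity, it follows that $(Ee^{it\xi/r}-1)/Q(r)\to\psi(t)$. Thus $r^{-1}(\xi_1+\dots+\xi_{[1/Q(r)]})$ converges to a stable law. Finally, $\Pi$ is the invariant law of (2.2) by Lemma 1(a).

**7. Consequences.** Assumptions (I)–(III) remain in force.

Chung observed that in the linear case some error laws admit no limit distribution. Theorem 4 shows that, for two-tailed limits and the present steps, the defect cannot be repaired. If $F$ lies in no stable domain of attraction, no choice of $M$ produces such a limit. If $M$ is not regular, no choice of $F$ does.

The possible rates are also determined. By Theorem 4, $M(B_n)\sim c_+r_nQ(r_n)$. If $y$ is a limit point of $B_{[tn]}/B_n$, regular variation gives $0<y<\infty$ and $y^p=(yt^\gamma)^{1-\alpha}$. Hence any norming sequence which yields a two-tailed limit varies regularly, with index
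$$-\frac{\gamma(\alpha-1)}{p+\alpha-1}.$$
By Lemma 3(b), for $\alpha<2$ the limit has finite absolute moments exactly below the order $p+\alpha-1$. At a flat root, errors of infinite variance may thus give a limit law of finite variance.

We close with the normal case. Put $V(r)=E(\xi^2\wedge r^2)=r^2Q(r)$. It is classical that $F$ is attracted to the normal law exactly when $V$ varies slowly.

THEOREM 5. *Assume* (I)–(III).

(a) *$x_n/B_n$ has a nondegenerate normal limit for some $B_n>0$ if and only if $V$ varies slowly and $M(xz)/M(x)\to z$ as $x\downarrow0$, for every real $z$.*

(b) *$a_n^{-1/2}x_n$ converges to the normal law with mean $0$ and variance $v>0$ if and only if $V$ varies slowly and*
$$M(x)\sim\frac{x\,V(1/|x|)}{2v},\qquad x\to0. \tag{7.1}$$

PROOF. A normal law is two-tailed and has all moments. If it is the limit, Theorem 4 and Lemma 3(b) give $\alpha=2$, and (3.3) shows that $m$ is linear. Together with Theorem 2 this proves (a).

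In (b) we have $r_n=1/B_n$, and the limit of (5.1) must be $(z/2v,\ \frac12D^2)$. This gives (7.1). Conversely, if $V$ varies slowly and (7.1) holds, apply Theorem 2 with $N(r)=2v/Q(r)$ and $B_n=a_n^{1/2}$.

When the variance $\sigma^2$ is finite, (7.1) says that $M'(0)$ exists and that $v=\sigma^2/(2M'(0))$, which is Chung's formula. Given the conclusion in (b), the variance is finite if and only if $M$ has a finite derivative at the root.

Both may be infinite. Take $M(x)=x\log(1/|x|)$ near $0$, and symmetric errors with $\Pr(|\xi|>r)=r^{-2}$ for $r\ge1$. Then $a_n^{-1/2}x_n$ is asymptotically standard normal. So slowly varying factors in $M$ and $F$ can cancel, although by Theorem 4 failures of regular variation cannot.

**REFERENCES**

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[2] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 463–483.

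[3] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.

[4] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 373–405.

[5] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Stat.*, Vol. 39 (1968), pp. 1327–1332.

[6] T. P. Krasulina, "On stochastic approximation processes with infinite variance," *Theory Probab. Appl.*, Vol. 14 (1969), pp. 522–526.

[7] J. Blanchet, A. Mijatović and W. Yang, "Limit theorems for stochastic gradient descent with infinite variance," arXiv:2410.16340.

[8] P. Major and P. Révész, "A limit theorem for the Robbins–Monro approximation," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 27 (1973), pp. 79–86.

[9] G. D. Kersting, "A weak convergence theorem with application to the Robbins–Monro process," *Ann. Probab.*, Vol. 6 (1978), pp. 1015–1025.

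[10] Z. Chen, S. Mou and S. T. Maguluri, "Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization," arXiv:2111.06328.

[11] J. Zhang, C. Mao and D. Mukherjee, "Scaling limits of constant-stepsize SGD at flat minima," arXiv:2607.16384.

[12] I. Eliazar and J. Klafter, "Lévy-driven Langevin systems: targeted stochasticity," *J. Stat. Phys.*, Vol. 111 (2003), pp. 739–768.

[13] G. Samorodnitsky and M. Grigoriu, "Tails of solutions of certain nonlinear stochastic differential equations driven by heavy tailed Lévy motions," *Stochastic Process. Appl.*, Vol. 105 (2003), pp. 69–97.

[14] X. Li, Q. Lei, Z. Wei and W. B. Wu, "Exact tail laws for nonlinear SGD with infinite-variance gradients," arXiv:2610.23750.

[15] A. V. Chechkin, V. Yu. Gonchar, J. Klafter, R. Metzler and L. V. Tanatarov, "Lévy flights in a steep potential well," *J. Stat. Phys.*, Vol. 115 (2004), pp. 1505–1535.

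[16] B. Dybiec, I. M. Sokolov and A. V. Chechkin, "Stationary states in single-well potentials under symmetric Lévy noises," arXiv:1005.0772.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[18] A. V. Skorokhod, "Limit theorems for stochastic processes with independent increments," *Theory Probab. Appl.*, Vol. 2 (1957), pp. 138–171.

[19] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
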